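# Combining Stable Exchangeable Data Sources: Exact Mutual Information and Recovery Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Sen found the threshold at which a sparse block model and a Gaussian covariate matrix jointly reveal a hidden partition. We study how data sources combine when no model is specified for any of them. The labels are i.i.d. on a finite alphabet. The sources are conditionally independent and exchangeable, and each, taken alone, is information stable under memoryless side information. We prove that the conditional entropy per vertex equals, up to $o(1)$, the largest value of a Bethe functional at a fixed point of a recursion on single-letter channels. A source enters only through its response to memoryless side information. No locality, Gaussian structure or convexity is assumed.

We deduce the optimal accuracy, on average over the fraction of labels revealed. We also obtain criteria for weak recovery, which match except at ties when the responses have continuous limits. Finally, we give a formula for the sparse block model with positive connectivities and equal expected degrees, observed with any covariates in our class. All results are information theoretic.

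## 1 Introduction

Networks are rarely observed alone. The same vertices may carry covariates and appear in other networks, and one wants to know what these sources are worth together. The contextual stochastic block model [DMMS18] is the standard test case. It combines a sparse two-community graph of signal strength $\lambda$ with an $n\times p$ Gaussian mixture of signal strength $\mu$, where $n/p\to\gamma$. Lu and Sen [LS20] proved that the threshold for detection and weak recovery is $\lambda^2+\mu^2/\gamma=1$. They suggested that their approach could extend to other problems with several sources.

An additive rule based on pairwise correlations cannot be exact in general. Suppose that each of two sources reveals $0.6n$ random parities of $n$ binary labels. Neither says anything about a typical pair of labels, yet together they determine every label. This raises a basic question: *what must be known about each source separately in order to predict their joint value?*

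We show that it suffices to know how much entropy each source leaves when every label is also observed through an independent noisy channel. For conditionally independent, exchangeable and stable sources, our contributions are as follows.

(i) We prove an exact formula for the joint mutual information (Theorem 1).

(ii) We identify the posterior marginals and the growth rate of the likelihood ratio against independence, and derive criteria for weak recovery (Theorem 2).

(iii) We specialize the formula to a bounded-degree block model with general covariates (Theorem 3).

### 1.1 Main Results

Fix a set $\Omega$ of size $q\ge2$ and a law $\pi$ on $\Omega$ with full support. The labels are $\sigma\sim\pi^{\otimes n}$.

**Channels.** A channel is a noisy observation of one label $\xi\sim\pi$. We identify it with the law of the posterior of $\xi$. The set $\mathcal W$ of channels thus consists of the probability measures on the simplex over $\Omega$ with barycenter $\pi$. It is convex and weakly compact. We use the following notation.

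- $\bot$ is the useless channel and $\top$ is the perfect channel.
- $e_\epsilon=\epsilon\top+(1-\epsilon)\bot$ reveals the label with probability $\epsilon$.
- $a*b$ shows conditionally independent outputs of $a$ and $b$.
- $a\preceq b$ means that the output of $a$ can be simulated from that of $b$.
- $H(a)$ is the conditional entropy of $\xi$ given the output, and $I(a)=H(\bot)-H(a)$.

**Sources.** A source is a sequence, indexed by $n$, of Markov kernels $Y\sim P(\cdot\mid\sigma)$ into standard Borel spaces. It is *exchangeable* if, for each permutation $\tau$, some bimeasurable bijection $y\mapsto y^\tau$ carries $P(\cdot\mid x)$ to $P(\cdot\mid x\circ\tau)$ for all $x$. Any kernel becomes exchangeable when it is applied after a uniformly random relabelling that is disclosed with the output.

Let $Z^w=(Z_1^w,\dots,Z_n^w)$ be obtained by passing the labels independently through $w\in\mathcal W$.

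**Definition 1.** The *profile* of a source is $\Psi(w)=\frac1nH(\sigma\mid Y,Z^w)$. Its *response* $T(w)$ is the channel from $\sigma_1$ to $(Y,Z_2^w,\dots,Z_n^w)$. Both depend on $n$. The source is *stable* if, for every $w$,
$$\mathbb E\Big|-\tfrac1n\log\mathbb P(\sigma\mid Y,Z^w)-\Psi(w)\Big|\to0 .$$

Stability is a law of large numbers for a single source. It holds for both sources in [LS20], and for arbitrary kernels applied independently to disjoint groups of $o(n)$ vertices (Remark 2).

We call a pair $\Psi:\mathcal W\to\mathbb R$, $T:\mathcal W\to\mathcal W$ *admissible* if both maps are continuous, $T$ is increasing, and
$$\Psi(b')-\Psi(b)=\int_0^1\big\langle T((1-s)b+sb'),\,b'-b\big\rangle\,ds. \tag{1}$$
Here $\langle a,b\rangle=H(a*b)$, extended bilinearly. The profile and response of every exchangeable source are admissible (Lemma 1).

**The functional.** Consider $m$ sources with profiles $\Psi_j$ and responses $T_j$. For $a\in\mathcal W^m$, let $a_{-j}$ be the $*$-product of the $a_k$ with $k\ne j$. Define
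$$\mathcal B_w(a)=\sum_{j=1}^m\Psi_j(w*a_{-j})-(m-1)\,H(w*a_1*\cdots*a_m),$$
$$M_n(w)=\max\big\{\mathcal B_w(a):\ a_j=T_j(w*a_{-j})\text{ for all }j\big\}.$$

**Theorem 1 (Mutual information).** *Fix $m$. Let $Y_1,\dots,Y_m$ be stable exchangeable sources that are independent given $\sigma$, and put $Y=(Y_1,\dots,Y_m)$. For every $w\in\mathcal W$,*
$$\mathbb E\Big|-\tfrac1n\log\mathbb P(\sigma\mid Y,Z^w)-M_n(w)\Big|\to0. \tag{2}$$
*In particular, $Y$ is again stable, and $\frac1nI(\sigma;Y)=H(\bot)-M_n(\bot)+o(1)$.*

*If $M_n$ is computed from any other admissible pairs $(\tilde\Psi_j,\tilde T_j)$, possibly depending on $n$, then the limit superior of the left side of (2) is at most $\limsup_n\sum_j\|\Psi_j-\tilde\Psi_j\|_\infty$.*

Thus two stable exchangeable sources with asymptotically equal profiles contribute the same information per vertex to every such combination. This holds however differently they are generated.

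**Definition 2.** Weak recovery is *possible* if $\liminf_n I(\sigma_1,\sigma_2;Y)>0$, and *impossible* if $I(\sigma_1,\sigma_2;Y)\to0$.

For uniform $\pm1$ labels this agrees with the usual definition through the overlap (Remark 3).

In Section 3 we select a maximizer $a(w)$ for $M_n(w)$ that increases with $w$. Put $A_n(w)=a_1(w)*\cdots*a_m(w)$.

**Theorem 2 (Detection and recovery).** *Assume the hypotheses of Theorem 1. Compute $M_n$ and $A_n$ from the true profiles, or from admissible pairs whose uniform error tends to zero. Let $T$ be the response of $Y$.*

*(a) For every continuous function $f$ on the simplex,*
$$\int_0^1\Big|\int f\,dT(e_\epsilon)-\int f\,dA_n(e_\epsilon)\Big|\,d\epsilon\to0.$$

*(b) Let $\mathcal C_n=M_n(\bot)-\mathcal B_\bot(\bot,\dots,\bot)$. Let $L_n$ be the likelihood ratio of the law of $Y$ against the product of the laws of the $Y_j$. Then $\mathbb E|\frac1n\log L_n-\mathcal C_n|\to0$. If $\liminf\mathcal C_n>0$, these two laws are asymptotically singular and weak recovery is possible.*

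*(c) If $\lim_{\epsilon\downarrow0}\limsup_nI(A_n(e_\epsilon))=0$, weak recovery is impossible.*

Part (a) gives the Bayes risk of an unrevealed label under any bounded loss. Parts (b) and (c) concern the problem with no revealed labels.

**Corollary 1.** *Suppose in addition that the profiles converge uniformly to those of admissible pairs with $T_j(\bot)=\bot$. Consider the fixed points of the limiting recursion at $w=\bot$. If some nontrivial fixed point has a larger value of $\mathcal B_\bot$ than the trivial one, weak recovery is possible. If every nontrivial fixed point has a smaller value, weak recovery is impossible.*

We return to the block model. Let $\Lambda:\Omega^2\to(0,\infty)$ be symmetric, with $\sum_y\pi(y)\Lambda(x,y)=1$ for all $x$. Fix $d>0$. Given $\sigma$, let $G$ contain each edge $ij$ independently with probability $d\Lambda(\sigma_i,\sigma_j)/n$.

Let $\mathsf Eb$ be the channel that sends $x$ to $y$ with probability $\pi(y)\Lambda(x,y)$ and then applies $b$ to $y$. Define the bilinear form
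$$\mathcal K(b,b')=\iint(p^{\mathsf T}\Lambda p')\log(p^{\mathsf T}\Lambda p')\,b(dp)\,b'(dp').$$

**Theorem 3 (Block model with general covariates).** *Let $B$ be any stable exchangeable source that is independent of $G$ given $\sigma$. Then*
$$\tfrac1nH(\sigma\mid G,B)=\max\Big\{\Psi_B(g)-\tfrac d2\,\mathcal K(\top-b,\top-b)\Big\}+o(1),$$
*where the maximum is over the pairs $(g,b)$ satisfying*
$$g=\sum_{k\ge0}e^{-d}\frac{d^k}{k!}(\mathsf Eb)^{*k},\qquad b=g*T_B(g).$$

The model of [LS20] with $|\lambda|<\sqrt d$ is the case $\Lambda(x,y)=1+xy\lambda/\sqrt d$, with $B$ the Gaussian covariate matrix.

**Remark 1.** A general additive converse follows from Theorem 2(c). Suppose that $I(T_j(w))\le\kappa_jI(w)+o(1)$ uniformly in $w$. Since $I$ is subadditive under $*$, a fixed point at $w=e_\epsilon$ satisfies
$$I(a_j)\le\frac{\kappa_j}{1+\kappa_j}\Big(\epsilon\log q+\sum_kI(a_k)\Big)+o(1).$$
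Hence weak recovery is impossible when $\sum_j\kappa_j/(1+\kappa_j)<1$.

We make no claim about contiguity or efficient algorithms, and Corollary 1 leaves ties undecided.

### 1.2 Related Literature

The contextual block model was analyzed at diverging degree in [DMMS18], and multilayer versions were treated in the same regime in [MN23, YLS25]. At bounded degree, [LS20] found the threshold. Gong, Huang and Li [GHL26] extended it to several graphs with noisy labels. Duranthon and Zdeborová [DZ23] conjectured the optimal accuracy. Each of these works fixes the distribution of every source.

Even for one sparse block model, known formulas for the mutual information have relied on special structure. Coja-Oghlan, Krzakala, Perkins and Zdeborová [CKPZ18] use a convexity condition that covers disassortative models. Yu and Polyanskiy [YP23] use uniqueness of the belief propagation fixed point for two symmetric communities. Dominguez and Mourrat [DM24] represent the limit, assuming it exists, as a critical value of a functional. A concavity property that underlies the Gaussian theory fails for general channels [KM24]. Theorem 1 identifies the relevant critical value without any of these tools.

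Describing a component by its response to memoryless side information is the idea behind EXIT analysis and the Maxwell construction in coding theory [tB01, MMRU09]. Identity (1) for a source is a form of the area theorem. Closest in spirit is Reeves [R17], who proposed a formula that combines the stages of a network with orthogonally invariant mixing through their responses to Gaussian noise. Here the only mixing comes from permutations, and all channels are needed.

### 1.3 Technical Contributions

We give each source its own copy of the labels and regard the alignment of the copies as data. We then erase the alignment in blocks, replacing it by memoryless side information that is chosen adaptively, as in [BM19].

The usual interpolation needs a remainder of known sign, which is unavailable here. Instead, we choose the side information so that the *difference* between the true entropy and the proposed formula is conserved. This is a discrete analogue of the transport proof of uniqueness for weak solutions of Hamilton–Jacobi equations [E10, Section 3.3], which was used for matrix inference in [M20].

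Three further steps make this work for general sources.

1. We run many interpolations that stay ordered under $\preceq$. Their errors telescope, so no Jacobian estimate is needed.
2. This ordering requires a maximizer that increases with the side information. We construct one using spatial coupling and its potential function [KRU11, YJNP14, KYMP14], as a purely deterministic device.
3. We condition on a statistic with boundedly many values, which makes every interpolating system self-averaging. Stability is then needed only for the separated sources.

The decoupling of posterior marginals follows ideas from [M08, CKPZ18, BP22].

**Organization:** Section 2 collects preliminaries, and Section 3 studies the variational problem. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6.

## 2 Preliminaries

By Blackwell's theorem [B53], $a\preceq b$ if and only if $\int f\,da\le\int f\,db$ for all continuous convex $f$. Hence the order is closed and monotone sequences converge. By strict concavity of entropy, comparable channels with equal $H$ coincide. The operation $*$ is continuous, and is affine and increasing in each argument.

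On $\mathcal W^m$ we use the coordinatewise order and put
$$\langle a,b\rangle=\sum_jH(a_j*b_j),\qquad |a|=\langle a,\bot\rangle=\sum_jH(a_j).$$
Admissible pairs on $\mathcal W^m$ are defined as before, and we call the second member the gradient of the first.

If $a\preceq a'$ and $b\preceq b'$, then
$$0\le\langle a'-a,b'-b\rangle\le|a|-|a'|. \tag{3}$$
To see this, take $m=1$. Let $U',V'$ be outputs of $a',b'$, and simulate outputs $U,V$ of $a,b$ from them. The middle term equals
$$I(\xi;U'\mid U,V)-I(\xi;U'\mid U,V')=I(U';V'\mid U,V),$$
which lies between $0$ and $I(\xi;U'\mid U)$.

By (1) and (3), every admissible pair satisfies
$$\Psi(b')-\Psi(b)\ge\langle T(b),b'-b\rangle\quad\text{whenever }b\preceq b'\text{ or }b'\preceq b. \tag{4}$$

**Lemma 1.** *The profile and response of an exchangeable source form an admissible pair.*

**Proof.** Monotonicity is data processing. Given $Y$ and side posteriors $p_1,\dots,p_n$, the posterior of $\sigma$ is proportional to $\mathbb P(\sigma=x\mid Y)\prod_ip_i(x_i)/\pi(x_i)$. Its normalizing constant is the density of the observations with respect to $\mathbb P_Y\otimes w^{\otimes n}$. So the mean of a continuous function of the posterior is the integral of a bounded continuous function against $w^{\otimes n}$. This gives continuity of $\Psi$, and omitting $p_1$ gives continuity of $T$.

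Now allow a separate channel $w_i$ at each vertex. The entropy is affine in each $w_i$, and
$$H(\sigma\mid Y,Z)=H(\sigma_i\mid Y,Z)+H(\sigma_{-i}\mid Y,Z_{-i},\sigma_i).$$
The last term does not involve $w_i$. When all other channels equal $w$, the first term is $\langle T(w),w_i\rangle$. Summing the derivatives over $i$ gives (1). ∎

Let $J_c(p)$ be the mutual information across the channel $c$ when its input has law $p$. Then
$$\int J_c\,da=H(a)-H(a*c).$$
The functions $J_c$ are equicontinuous, by the usual continuity bound for conditional entropy. A *test channel* has binary output and transition probabilities in $[1/4,3/4]$.

**Lemma 2.** *The affine functions and the $J_c$, with $c$ a test channel, span a dense subspace of the continuous functions on the simplex.*

**Proof.** Take $c(1\mid x)=\frac12+sf(x)$ with $s$ small. Up to an affine function, $J_c(p)$ is the binary entropy of $\frac12+s\,p\cdot f$. Expanding in $s$ shows that a signed measure annihilating our functions annihilates every $(p\cdot f)^{2k}$. By polarization it annihilates all homogeneous polynomials of even degree. Since $\sum_xp(x)=1$, it annihilates all polynomials and therefore vanishes. ∎

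For a finitely valued random variable $X$ and data $D$, put $\iota(D)=-\log\mathbb P(X\mid D)$.

**Lemma 3.**

*(i) $\mathbb E|\iota(D)-\iota(D')|\le I(X;D'\mid D)+I(X;D\mid D')+4$.*

*(ii) For two laws $\mathbb P,\mathbb Q$ of $(X,D)$, we have $\mathbb E_{\mathbb P}|\iota_{\mathbb P}(D)-\iota_{\mathbb Q}(D)|\le\mathrm{KL}(\mathbb P\|\mathbb Q)+2$.*

*(iii) If $V$ is discrete and has a binary prefix code of length $\mathrm{len}(V)$, then $\mathbb E(\iota(D)-\iota(D,V))^2\le C\,\mathbb E(1+\mathrm{len}(V))^2$.*

**Proof.** If $\mathbb Ee^{-F}\le1$, then $\mathbb E|F|\le\mathbb EF+2$. For (i), apply this to $\iota(D)-\iota(D,D')$ and $\iota(D')-\iota(D,D')$. For (ii), apply it to $\iota_{\mathbb Q}-\iota_{\mathbb P}$.

For (iii), the difference is $\log\mathbb P(V\mid X,D)-\log\mathbb P(V\mid D)$. By Kraft's inequality, each of the two terms exceeds $\mathrm{len}(V)+t$ in absolute value with probability at most $e^{-t}$. ∎

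**Lemma 4.** *For $\eta>0$ there are a finite set $\mathcal N$ of channels, each with finitely many outputs and positive transition probabilities, and a rounding map $\mathcal W\to\mathcal N$ with the following property. Suppose the data include the outputs of $k$ channels, applied with independent noise to labels that each have marginal law $\pi$. Under a suitable coupling, rounding these channels changes $\iota$ by at most $\eta k+4$ in $L^1$.*

**Proof.** Partition the simplex into finitely many convex cells on which the entropy varies by at most $\eta/3$. If $Q$ is the cell containing the posterior given an output $Z$, then $I(\xi;Z\mid Q)\le\eta/3$.

Round the stochastic matrix $\xi\mapsto Q$ to a fine finite net of positive matrices, and couple the new output $Z'$ maximally with $Q$. By Fano's inequality we can ensure that $H(Q\mid Z')$ and $H(Z'\mid Q)$ are at most $\eta/3$. Since the noises are independent, the two informations in Lemma 3(i) are bounded by the sums, over the $k$ outputs, of $H(Q\mid Z')+I(\xi;Z\mid Q)$ and $H(Z'\mid Q)$. ∎

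**Remark 2.** By Lemma 4, the convergence in Definition 1 is uniform in $w$, and it suffices to check it for finite channels with positive entries.

For the block model or its Poisson multigraph version, changing one edge then changes $\iota$ by $O(1)$. Resampling one label together with its observations changes $\iota$ by at most a constant times one plus the old and new degrees. The Efron–Stein inequality gives variance $O(n)$. The Gaussian covariates of [LS20] are handled in the same way, using also the Gaussian Poincaré inequality.

For kernels acting independently on disjoint groups of sizes $n_k$, the variable $\iota$ is a sum of independent terms with second moments $O(n_k^2)$. Its variance is $o(n^2)$ if $\max_kn_k=o(n)$.

## 3 The Variational Problem

This section is deterministic. Fix an admissible pair $(\Psi,T)$ on $\mathcal W^m$. For a second admissible pair $(\Phi,S)$, define
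$$\mathcal P_\Phi(b)=\Psi(b)-\langle Tb,b\rangle+\Phi(Tb),\qquad M(\Phi)=\max\{\mathcal P_\Phi(b):b=STb\}.$$
Fixed points exist, by iteration from $\bot$, and they form a compact set. We call $a=Tb$ a *maximizer* if $b$ attains the maximum.

To recover Section 1.1, take $\Psi(b)=\sum_j\Psi_j(b_j)$ and $\Phi_w(a)=H(w*a_1*\cdots*a_m)$. The gradient of $\Phi_w$ is $(w*a_{-j})_j$, and $M(\Phi_w)=M_n(w)$.

Write $S\preceq S'$ for the pointwise order.

**Lemma 5.** *If $S\preceq S'$ or $S'\preceq S$, and $a$ is a maximizer for $\Phi$, then*
$$M(\Phi')\ge M(\Phi)+\Phi'(a)-\Phi(a).$$
*In particular, $|M(\Phi')-M(\Phi)|\le\|\Phi'-\Phi\|_\infty$.*

**Proof.** Suppose $b$ and $b'=S'Tb$ are comparable. Applying (4) to both pairs gives
$$\mathcal P_{\Phi'}(b')-\mathcal P_{\Phi'}(b)\ge\langle Tb,b'-b\rangle-\langle Tb',b'\rangle+\langle Tb,b\rangle+\langle b',Tb'-Tb\rangle=0.$$
The point $b=Sa$ is comparable with $S'Tb=S'a$. Its iterates under $S'T$ are therefore monotone and converge to a fixed point. The value of that fixed point is at least $\mathcal P_{\Phi'}(b)=M(\Phi)+\Phi'(a)-\Phi(a)$. ∎

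**Proposition 1.** *One can select a maximizer $a(\Phi)$ for every admissible $(\Phi,S)$ so that $S\preceq S'$ implies $a(\Phi)\preceq a(\Phi')$. Moreover, $a(\Phi)$ lies in every closed convex set that contains $\bot,\top$ and is preserved by $S$ and $T$.*

**Proof.** Call $\Phi$ *regular* if all its maximizers have the same value of $|a|$. In that case, comparable maximizers coincide. We first treat a regular $\Phi$, with a maximizer $a^*$.

*Step 1: a coupled recursion.* Fix a width $k$ and an odd length $L$. For a sequence $(\alpha_z)_{z\in\mathbb Z}$ in $\mathcal W^m$, put
$$\bar\alpha_z=\frac1k\sum_{i=0}^{k-1}\alpha_{z-i},\qquad\beta_z=S\bar\alpha_z,\qquad b_z=\frac1k\sum_{i=0}^{k-1}\beta_{z+i}.$$
Update $\alpha_z\leftarrow Tb_z$ for $1\le z\le L$, keeping all other entries fixed. This update is increasing and commutes with the reflection $z\mapsto L+1-z$. Consider three initial sequences.

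| | $z\le0$ | $1\le z\le L$ | $z>L$ |
|---|---|---|---|
| lower | $a^*$ | $\bot$ | $\bot$ |
| central | $\top$ | $\bot$ | $\bot$ |
| upper | $\top$ | $\top$ | $a^*$ |

Each iteration is monotone in time, and the three limits are ordered as their names indicate. Since $TSa^*=a^*$, the lower and upper limits are nonincreasing in $z$. We show that their midpoints tend to $a^*$ as $L\to\infty$ and then $k\to\infty$.

*Step 2: an energy estimate.* Let $\alpha$ be the lower limit or the reflected upper limit. It is monotone in $z$, equals $a^*$ for $z\le0$, and satisfies $\alpha_z=Tb_z$ on $[1,L]$.

For $z\le0$, the differences $Tb_z-\alpha_z$ and $b_{z+1}-b_z$ have the same sign in our order. So (3) and (4) give, for all $z\le L$,
$$\Psi(b_{z+1})-\Psi(b_z)\ge\tfrac1k\langle\alpha_z,\beta_{z+k}-\beta_z\rangle.$$
They also give
$$\Phi(\bar\alpha_z)-\Phi(\bar\alpha_{z-1})\ge\tfrac1k\langle\beta_z,\alpha_z-\alpha_{z-k}\rangle-\tfrac1k\big||\beta_z|-|\beta_{z-1}|\big|.$$
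Define
$$\mathcal E_z=\Psi(b_{z+1})+\Phi(\bar\alpha_z)-\frac1k\sum_{i=0}^{k-1}\langle\alpha_{z-i},\beta_{z-i+k}\rangle.$$
Adding the two inequalities yields $\mathcal E_z-\mathcal E_{z-1}\ge-\frac1k\big||\beta_z|-|\beta_{z-1}|\big|$. The sequence $|\beta_z|$ is monotone, and $\mathcal E_z=M(\Phi)$ for $z\le-k$. Therefore
$$\mathcal E_z\ge M(\Phi)-\frac{m\log q}{k}\qquad(z\le L). \tag{5}$$

*Step 3: convergence.* By monotonicity in $z$, we can choose $z=z(L)$ between the midpoint and $L$ with $|\alpha_{z-k}|-|\alpha_{z+k}|\to0$ as $L\to\infty$. Along any subsequence, a further subsequence makes $\alpha_{z-k},\dots,\alpha_{z+k}$ converge to a common limit $c$. Then $c=TSc$, the tuple $c$ is comparable with $a^*$, and (5) gives $\mathcal P_\Phi(Sc)\ge M(\Phi)-m\log q/k$.

Every limit point of such $c$ as $k\to\infty$ is a maximizer comparable with $a^*$, and so equals $a^*$. The midpoint lies between $a^*$ and $\alpha_z$, so it too tends to $a^*$.

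It follows that the midpoint of the central limit tends to $a^*$. The central limit is defined without reference to $a^*$, increases with $S$, and stays in every invariant set of the stated kind. This proves uniqueness of the maximizer, and both assertions, for regular pairs.

*Step 4: general pairs.* For $0\le s<t<1$, put $\Phi^{t,s}(a)=(1-t)\Phi(a)+s|a|$. Its gradient is $(1-t)S+s\bot+(t-s)\top$, which increases in $t$ and decreases in $s$.

By Lemma 5, each maximizer $a$ supplies a supporting line of slope $|a|$ to $s\mapsto M(\Phi^{t,s})$. This function is therefore convex, and $\Phi^{t,s}$ is regular for all but countably many $s$. Define
$$a(\Phi)=\lim_{t\downarrow0}\lim_{s\downarrow0}a(\Phi^{t,s}),$$
with the inner limit taken along regular values. Both limits are monotone.

Comparing through $\Phi^{t,0}$, Lemma 5 gives $M(\Phi^{t,s})=M(\Phi)+O(t)$. By continuity, $a(\Phi)$ is a maximizer. Both assertions pass to the limit. ∎

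## 4 Mutual Information

We prove Theorem 1. The observation $Z^w$ is itself a stable source, with profile $\langle w,\cdot\rangle$ and constant response $w$. Adding it as an extra source turns $M_n(\bot)$ into $M_n(w)$, so we may assume $w=\bot$.

We apply Section 3 with $\Psi(b)=\sum_j\tilde\Psi_j(b_j)$. Put $\mathsf e=\limsup_n\sum_j\|\Psi_j-\tilde\Psi_j\|_\infty$, which we may assume finite. The first assertion of the theorem is the case $\tilde\Psi_j=\Psi_j$.

### 4.1 Interpolating experiments

Let $\tau_1,\dots,\tau_m$ be independent uniform permutations. Put
$$X^j=\sigma\circ\tau_j,\qquad \tilde Y_j=Y_j^{\tau_j},\qquad X=(X^1,\dots,X^m),\qquad\omega=(X,\tilde Y).$$
From now on $\iota$ refers to this $X$.

Let $\mathcal M$ be the unordered set of tuples $(\tau_1^{-1}(i),\dots,\tau_m^{-1}(i))$, $i\le n$. Given $\omega$, it is a uniform label-preserving perfect matching of the $m$ copies. Since $\tau_1$ is independent of $(\omega,\mathcal M)$,
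$$\iota(\tilde Y,\mathcal M)=-\log\mathbb P(\sigma\mid Y).$$
The pairs $(X^j,\tilde Y_j)$ are independent given their common label counts. If $\mathbb Q$ is the product of their laws, it follows that
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\le mq\log(n+1). \tag{6}$$

We probe $X$ through a sequence of *slots*. A slot generates labels $\xi_1,\dots,\xi_m$, independently of $\omega$ and of earlier slots. In each copy $j$, it then draws a uniform position $i_j$ among those with label $\xi_j$ that have not yet been drawn. A slot has one of three kinds of state.

- **Link**, written $\ell$. The $\xi_j$ equal a single sample from $\pi$, and the positions are shown.
- **Open**, written $v\in\mathcal W^m$. The $\xi_j$ are independent samples from $\pi$. The positions are shown, with an output of $v_j$ on each $\xi_j$.
- **Hidden.** Positions are drawn as in an open slot, and nothing is shown.

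Fix $K$ and put $\Delta=\lfloor n/K\rfloor$. A *schedule* $\mathbf s$ consists of $K-1$ blocks of $\Delta$ slots, with one state per block. Let $D_{\mathbf s}$ consist of $\tilde Y$ and everything shown, and write $\iota_{\mathbf s}=\iota(D_{\mathbf s})$. All $o(1)$ terms below are for fixed $K$ and are uniform in the schedule.

If no suitable position remains, the slot draws a blank. At least $n/K$ positions per copy are left over. Outside an event of superpolynomially small probability, all label counts in $X$ and in initial segments of blocks are within $n^{2/3}$ of their means, and no blank occurs. All information densities below have polynomially bounded second moments, so this event is negligible. We use the following two facts, which hold up to that negligible error.

**(E)** Slots may be reordered, and hidden slots may be treated as not yet drawn.

**(U)** Given $\omega$ and the slots shown so far, the positions of a new open slot have density $1+o(1)$ with respect to the uniform law on positions not yet shown. Hence showing these positions changes $\iota$ by $o(1)$ in $L^1$.

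Each schedule also defines an admissible function. Put
$$\phi_\ell(a)=H(a_1*\cdots*a_m),\qquad\phi_v(a)=\langle a,v\rangle .$$
Let $\Phi_{\mathbf s}$ be the average of these functions over $K$ blocks, where the hidden blocks and one spare block count as $v=\bot$. Write $M(\mathbf s)=M(\Phi_{\mathbf s})$ and $a(\mathbf s)=a(\Phi_{\mathbf s})$.

### 4.2 The two ends

**Lemma 6.**

*(i) If $\mathbf s$ has $K-1-R$ link blocks, then*
$$\tfrac1n\mathbb E|\iota_{\mathbf s}-\iota(\tilde Y,\mathcal M)|+|M(\mathbf s)-M_n(\bot)|\le C\,\tfrac{R+1}K+o(1),$$
*where $C$ depends only on $m$ and $q$.*

*(ii) If $\mathbf s$ has no link block, let $\bar v\in\mathcal W^m$ be the average of its $K$ states. Then $M(\mathbf s)=\sum_j\tilde\Psi_j(\bar v_j)$ and*
$$\mathbb E\Big|\tfrac1n\iota_{\mathbf s}-\sum_j\Psi_j(\bar v_j)\Big|=o(1).$$

**Proof.** (i) Draw the links first, as elements of $\mathcal M$. Let $U$ be the set of positions they do not cover, so that $\#U\le mn(R+1)/K+O(1)$.

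Given the links and the labels on $U$, neither the rest of $\mathcal M$ nor the other slots carry further information about $X$. Given $\mathcal M$, each link is nearly uniform among the unused elements, as in (U), so the links carry $o(n)$ information. Both informations in Lemma 3(i) are thus at most $\#U\log q+o(n)$.

For the second term, the gradient of $(1-\frac{R+1}K)\phi_\ell$ dominates those of both $\Phi_{\mathbf s}$ and $\phi_\ell$. Apply Lemma 5 twice.

(ii) The gradient of $\Phi_{\mathbf s}$ is the constant $\bar v$, which gives the value of $M(\mathbf s)$.

The order of the positions within a block carries no information. So $D_{\mathbf s}$ amounts to $\tilde Y$, an assignment of positions to blocks, and the channel outputs, with hidden and spare positions pooled. The memoryless channels $\bar v_j$ correspond to an i.i.d. assignment. Call the resulting data $D'$.

Given $X$, both assignments are invariant under label-preserving permutations of each copy, and their block-by-label counts agree up to $o(n)$. We can therefore couple them to differ at $o(n)$ positions in expectation, with equal outputs elsewhere. Describing these positions, their blocks and their labels costs entropy $o(n)$. By Lemma 3(i), $\iota_{\mathbf s}=\iota(D')+o(n)$ in $L^1$.

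By (6) and Lemma 3(ii), we may replace $\iota(D')$ by $\iota_{\mathbb Q}(D')$. The latter is the sum of the $m$ single-source variables in Definition 1. Stability, which is uniform by Remark 2, completes the proof. ∎

### 4.3 Self-averaging

For an event $E$ determined by $\omega$, let $\iota^E_{\mathbf s}$ be computed under $\mathbb P(\cdot\mid E)$. Put
$$u(\mathbf s)=\tfrac1n\mathbb E[\iota^E_{\mathbf s}\mid E],\qquad\zeta=\sup_{\mathbf s}\mathbb E\big[\,|\tfrac1n\iota^E_{\mathbf s}-u(\mathbf s)|\;\big|\;E\big].$$

**Lemma 7.** *For each $\eta>0$ there are disjoint events determined by $\omega$, of total probability at least $1-\eta$, such that each has probability at least a constant $c(\eta,K)>0$ and satisfies $\zeta\le2(m+1)\eta+o(1)$.*

**Proof.** First take a schedule whose channels lie in the set $\mathcal N$ of Lemma 4. We claim that
$$\mathbb E\operatorname{Var}(\iota_{\mathbf s}\mid\omega)=O(n\log^2n). \tag{7}$$
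Give each slot independent randomness, consisting of its labels, its channel noise, and a uniform ordering of the positions in each copy. The slot takes the first available position with the required label.

Resample the randomness of one slot. In each copy, the sets of positions used by the two runs then have symmetric difference of size at most two, and later draws do not increase this size. A later draw differs between the runs with conditional probability $O(K/n)$. Thus the number of altered slots has bounded second moment.

Let $V$ list both versions of the altered slots, using $O(\log n)$ bits for each. Given $V$, the two data sets determine each other. Lemma 3(iii) bounds the mean square change of $\iota_{\mathbf s}$ by $O(\log^2n)$, and the Efron–Stein inequality gives (7).

There are boundedly many schedules over $\mathcal N$. For each, truncate $\frac1n\mathbb E[\iota_{\mathbf s}\mid\omega]$ at $m\log q+1$ and round it to a multiple of $\eta$. The truncation is negligible because $\mathbb P(\iota_{\mathbf s}>mn\log q+t)\le e^{-t}$. These values split the space into at most $N_0$ events, with $N_0$ independent of $n$. Keep those of probability at least $\eta/N_0$.

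On a retained event, (7) shows that each of these variables $\iota_{\mathbf s}/n$ is within $\eta+o(1)$ of a constant in conditional $L^1$. By Lemma 3(ii), $\iota^E_{\mathbf s}-\iota_{\mathbf s}$ is $O(1)$ in conditional $L^1$. The slot labels still have law $\pi$ given $E$, so Lemma 4 extends the bound to all schedules at a cost of $m\eta+o(1)$. Centering at the mean costs a factor of two. ∎

Fix one of these events. Until the last paragraph of Section 4.5, all probabilities and entropies are conditional on it. Facts (E) and (U) remain valid.

### 4.4 Changing one block

After all blocks of $\mathbf s$, draw one more open slot. Let $\nu_j(\mathbf s)$ be the channel from its label $\xi_j$ to $(D_{\mathbf s},i_j)$.

Suppose $\mathbf s$ has a distinguished hidden block. Write $\mathbf s[v]$ for the schedule in which that block has state $v\in\mathcal W^m\cup\{\ell\}$.

**Lemma 8.** *Put $\nu=\nu(\mathbf s)$, $a=a(\mathbf s)$, $\delta=|\nu|-|\nu(\mathbf s[\top])|$ and $\delta'=|a|-|a(\mathbf s[\top])|$. For every $v\in\mathcal W^m\cup\{\ell\}$,*
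$$\big|K\big(M(\mathbf s[v])-M(\mathbf s)\big)-\phi_v(a)+|a|\big|\le\delta', \tag{8}$$
$$\big|K\big(u(\mathbf s[v])-u(\mathbf s)\big)-\phi_v(\nu)+|\nu|\big|\le\varepsilon(\delta+K\zeta)+o(1). \tag{9}$$
*Here $\varepsilon$ is a continuous increasing concave function with $\varepsilon(0)=0$, depending only on $\pi$ and $m$.*

**Proof.** Let $a'=a(\mathbf s[v])$. Proposition 1 gives $a\preceq a'\preceq a(\mathbf s[\top])$. By Lemma 5, $K(M(\mathbf s[v])-M(\mathbf s))$ lies between $\phi_v(a)-|a|$ and $\phi_v(a')-|a'|$. These differ by at most $|a|-|a'|\le\delta'$, since $\phi_v$ is decreasing. This proves (8).

For (9), use (E) to draw the distinguished block last. Write $D=D_{\mathbf s}$, and let $D_k$ consist of $D$ and the first $k$ slots of that block. The last $n^{3/4}$ slots change $\iota$ by $o(n)$ in $L^1$, so we consider only $k\le\Delta-n^{3/4}$.

After $D_k$, draw positions $i=(i_1,\dots,i_m)$ with independent labels $\xi=(\xi_1,\dots,\xi_m)$. Let $p$ be the posterior of $\xi$ given $(D_k,i)$, and let $p_j$ be the posterior of $\xi_j$ given $(D,i_j)$. By (E), the law of $(D,p_1,\dots,p_m)$ does not depend on $k$ or $v$, and $p_j$ has law $\nu_j$.

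*Step 1: the posterior factorizes.* Suppose that an observer of $(D_k,i)$ is told all labels of these $k+1$ slots except $\xi_j$. Beyond $(D,i_j)$, the observer then holds a uniform sample of positions from each label class of each copy. With overwhelming probability, a full block in state $\top$ supplies a larger sample from every class. The observer's data can thus be simulated from the output of $\nu_j(\mathbf s[\top])$.

The chain rule now gives $H(\xi\mid D_k,i)\ge|\nu(\mathbf s[\top])|-o(1)$. Hence
$$\mathbb E\,\mathrm{KL}(p\,\|\,p_1\otimes\cdots\otimes p_m)=|\nu|-H(\xi\mid D_k,i)\le\delta+o(1). \tag{10}$$

*Step 2: the factors are nearly independent.* Let $\hat\nu_j$ be the conditional law of $p_j$ given $D$. Its barycenter is $\pi$, because $\xi_j$ is independent of $D$.

Give the distinguished block a test channel $c$ in copy $j$, and $\bot$ in the other copies. By Bayes' rule and (U), a slot with output $z$ decreases $\iota^E$ by
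$$\log\frac{c(z\mid\xi_j)}{\sum_{x\in\Omega^m}p(x)\,c(z\mid x_j)},$$
up to $o(1)$ in $L^1$. By (10) and Pinsker's inequality, replacing $p$ by $\bigotimes_lp_l$ costs $C\sqrt\delta+o(1)$ in $L^1$. After this replacement, the conditional mean given $D$ is $\int J_c\,d\hat\nu_j$.

The total decrease over the block is within $2\zeta n$ of its mean in $L^1$. Conditioning on $D$ and dividing by $\Delta$ gives
$$\mathbb E\Big|\int J_c\,d(\hat\nu_j-\nu_j)\Big|\le C\sqrt\delta+2K\zeta+o(1). \tag{11}$$

By (U), the $p_j$ are independent given $D$, up to $o(1)$ in total variation. Combining (10), (11), Lemma 2 and the Stone–Weierstrass theorem, we obtain for each continuous $f$
$$\Big|\mathbb Ef(p)-\int f(p_1\otimes\cdots\otimes p_m)\prod_j\nu_j(dp_j)\Big|\le\varepsilon_f(\delta+K\zeta)+o(1). \tag{12}$$
The modulus $\varepsilon_f$ tends to zero at zero. It can be chosen concave, and uniform over any bounded equicontinuous family of $f$.

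*Step 3: the information in one slot.* By (U), an open slot in state $v$ lowers the entropy of $X$ by $\mathbb EJ_{v_1\otimes\cdots\otimes v_m}(p)+o(1)$. By (12), this equals
$$\sum_j\int J_{v_j}\,d\nu_j=|\nu|-\phi_v(\nu),$$
up to the stated error.

Now consider a link. Given $(X,D_k)$, the law of its positions has density
$$\sum_x\pi(x)^{1-m}\,\mathbf 1\{X^1_{i_1}=\cdots=X^m_{i_m}=x\}$$
with respect to the law for an open slot. Given $D_k$ alone, the corresponding density is $\rho(p)=\sum_x\pi(x)^{1-m}p(x,\dots,x)$. Both densities are bounded. By (U), the information in the link is therefore
$$(m-1)H(\bot)-\mathbb E[\rho(p)\log\rho(p)]+o(1).$$

Under $\prod_j\nu_j$, the function $\rho(p_1\otimes\cdots\otimes p_m)$ is the joint density of the outputs of $\nu_1,\dots,\nu_m$ on a common label. So the integral of $\rho\log\rho$ equals $\sum_jI(\nu_j)-I(\nu_1*\cdots*\nu_m)$. By (12), the link lowers the entropy by $|\nu|-\phi_\ell(\nu)$, up to the stated error.

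Summing over the block proves (9). ∎

###  4.5 Proof of Theorem 1

Fix $R$ and take $K>R+1$. For $r=0,\dots,R$, let $\mathbf s^r$ consist of $r$ blocks in state $\top$, then $R-r$ hidden blocks, then $K-1-R$ link blocks.

We open the link blocks one at a time, in all $R+1$ schedules simultaneously. We maintain the property that the state given to each opened block increases with $r$.

At a given stage, let $\mathbf t^r$ be the $r$-th current schedule with the next link block made hidden. Put $\nu^r=\nu(\mathbf t^r)$ and $a^r=a(\mathbf t^r)$. The schedules $\mathbf t^r$ can be realized with the same draws, and the data of $\mathbf t^r$ can then be simulated exactly from those of $\mathbf t^{r+1}$. Thus $\nu^r\preceq\nu^{r+1}$. Proposition 1 gives $a^r\preceq a^{r+1}$.

Give the block the state $v^r$ defined by
$$v^r_j=a^r_1*\cdots*a^r_{j-1}*\nu^r_{j+1}*\cdots*\nu^r_m .$$
It increases with $r$, as required. Moreover, a telescoping sum over $j$ gives
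$$\phi_{v^r}(\nu^r)-\phi_{v^r}(a^r)=\phi_\ell(\nu^r)-\phi_\ell(a^r).$$
By Lemma 8, replacing $\ell$ by $v^r$ therefore changes $u-M$ by at most
$$\tfrac2K\big(\varepsilon(\delta_r+K\zeta)+\delta'_r\big)+o(1),$$
where $\delta_r,\delta_r'$ are the quantities of that lemma for $\mathbf t^r$.

For $r<R$, after two blocks are exchanged, $\mathbf t^r[\top]$ is dominated block by block by $\mathbf t^{r+1}$. Hence
$$\delta_r\le|\nu^r|-|\nu^{r+1}|+o(1),\qquad\delta'_r\le|a^r|-|a^{r+1}|.$$
Each of these bounds sums over $r<R$ to at most $m\log q+o(1)$.

After fewer than $K$ stages no link remains. At that point $|u-M|\le\mathsf e+o(1)$, by Lemmas 6(ii) and 3(ii) and the lower bound on $\mathbb P(E)$. Summing over the stages and using the concavity of $\varepsilon$, we obtain
$$\frac1R\sum_{r<R}|u(\mathbf s^r)-M(\mathbf s^r)|\le\mathsf e+2\varepsilon\Big(\frac{m\log q}R+K\zeta\Big)+\frac{2m\log q}R+o(1). \tag{13}$$

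We now return to the original law. On each retained event, $\iota_{\mathbf s^r}/n$ is within $\zeta+o(1)$ of $u(\mathbf s^r)$ in conditional $L^1$. The discarded events contribute $O(\sqrt\eta)$, because $\iota_{\mathbf s^r}/n$ is bounded in $L^2$ and $M(\mathbf s^r)$ is bounded. Combining (13) with Lemmas 6(i) and 7 gives
$$\limsup_n\mathbb E\Big|\tfrac1n\iota(\tilde Y,\mathcal M)-M_n(\bot)\Big|\le\mathsf e+2\varepsilon\Big(\frac CR+CK\eta\Big)+C\Big(\frac1R+\frac RK+\sqrt\eta\Big).$$
Let $\eta\to0$, then $K\to\infty$, then $R\to\infty$. ∎

## 5 Detection and Recovery

**Proof of Theorem 2(a).** Let $\Psi$ now be the profile of $Y$. For $w\preceq w'$, Lemma 5 gives
$$\langle A_n(w),w'-w\rangle\le M_n(w')-M_n(w)\le\langle A_n(w'),w'-w\rangle.$$
By (4), the same inequalities hold with $(\Psi,T)$ in place of $(M_n,A_n)$.

Fix a channel $c$ and $t>0$. For $\epsilon\le1-t$, take $w=e_\epsilon$ and $w'=e_\epsilon+t(c-\bot)\preceq e_{\epsilon+t}$. Theorem 1 and (3) give
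$$\Big|\int J_c\,d\big(T(e_\epsilon)-A_n(e_\epsilon)\big)\Big|\le H(T(e_\epsilon))-H(T(e_{\epsilon+t}))+H(A_n(e_\epsilon))-H(A_n(e_{\epsilon+t}))+o(1).$$
The integral of the right side over $\epsilon$ is at most $2t\log q+o(1)$. Let $t\to0$ and apply Lemma 2. ∎

**Proof of Theorem 2(b).** Conditional independence gives
$$\log L_n=\sum_j\log\mathbb P(\sigma\mid Y_j)-\log\mathbb P(\sigma\mid Y)-(m-1)\log\pi^{\otimes n}(\sigma).$$
Stability and Theorem 1 yield the convergence. If $\liminf\mathcal C_n>2c>0$, the event $\{L_n\ge e^{cn}\}$ has probability tending to one, while its probability under the product law is at most $e^{-cn}$.

For weak recovery, suppose $I(\sigma_1,\sigma_2;Y)\to0$ along a subsequence. We show that $\mathbb E\log L_n=o(n)$ along it.

Let $\sigma'$ be a posterior sample, and put $Q=\frac1n\sum_i\mathbf 1\{\sigma_i=\sigma_i'\}/\pi(\sigma_i)$. For fixed $k$, exchangeability gives
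$$\mathbb EQ^k=1+\mathbb E\,\chi^2\big(\mathbb P(\sigma_1,\dots,\sigma_k\in\cdot\mid Y)\,\big\|\,\pi^{\otimes k}\big)+O(1/n).$$
The cases $k=1,2$ show that $Q\to1$ in probability. Since $Q$ is bounded, the case $k=m$ shows that the posterior of any $m$ distinct labels tends to $\pi^{\otimes m}$.

Now reveal the tuples $O_k=(\tau_j^{-1}(k))_{j\le m}$ of Section 4.1 in order. The marginal law of each $Y_j$ is invariant under relabelling. So the chain rule and (6) give
$$\mathbb E\log L_n=O(\log n)+\sum_{k=1}^n\mathbb E\,\mathrm{KL}\big(\mathbb P(O_k\in\cdot\mid\tilde Y,O_{<k})\,\big\|\,\mathrm{Unif}\big),$$
where $\mathrm{Unif}$ is the uniform law on tuples of unused positions. The last $\sqrt n$ terms contribute $O(\sqrt n\log n)$.

For the other terms, the unused positions have label frequencies $\pi+o(1)$ with overwhelming probability. Up to $o(1)$, the density at a tuple $i$ is then the conditional mean, given $(\tilde Y,O_{<k})$, of the bounded variable
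$$\sum_x\pi(x)^{1-m}\,\mathbf 1\{X^1_{i_1}=\cdots=X^m_{i_m}=x\}.$$
A uniform tuple corresponds to $m$ distinct vertices with probability $1-o(1)$. The conditional mean given the finer data $(Y,\tau)$ thus tends to $1$ in $L^1$. By Jensen's inequality, so does the density. Each such term is therefore $o(1)$, uniformly in $k$. ∎

**Proof of Theorem 2(c).** For fixed $\epsilon>0$, some label other than $\sigma_1$ is revealed with probability tending to one. By exchangeability,
$$I(\sigma_1,\sigma_2;Y)\le2I(\sigma_1;Y,\sigma_2)\le2I(T(e_\epsilon))+o(1).$$
By monotonicity and part (a) on $[\epsilon,2\epsilon]$, the right side is at most $2I(A_n(e_{2\epsilon}))+o(1)$. ∎

**Proof of Corollary 1.** Apply Theorem 2 with the limiting pairs. The first assertion is part (b). As $\epsilon\downarrow0$, the selected maximizer $a(e_\epsilon)$ decreases to a fixed point, which is a maximizer at $w=\bot$ by Lemma 5. Under the second hypothesis this limit is trivial, so part (c) applies. ∎

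**Remark 3.** For uniform $\pm1$ labels, $Q=1+\sigma\cdot\sigma'/n$. The moment identity above shows that weak recovery is impossible exactly when $t_n=\mathbb E(\sigma\cdot\sigma'/n)^2\to0$. The estimator $\sigma'$ has expected absolute overlap at least $t_n$. By Cauchy–Schwarz, every estimator in $[-1,1]^n$ has expected squared overlap at most $\sqrt{t_n}$. So Definition 2 agrees with the definition in [LS20].

## 6 The Block Model with General Covariates

**Proof of Theorem 3.** Replace $G$ by the multigraph with Poisson multiplicities of the same means. The two can be coupled to differ in $O(1)$ edges in expectation, which changes the entropy by $O(\log n)$.

The multigraph is the sum of $N$ conditionally independent layers of degree $\delta=d/N<1$, and this sum is a sufficient statistic. Each layer is stable by Remark 2.

*Step 1: the profile of a thin layer.* Let $G_t$ be a layer of degree $t$, and put $\hat\Lambda=\mathbb E[\Lambda(\sigma_1,\sigma_2)\mid G_t,Z^b]$. Adding an infinitesimal Poisson layer gives
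$$\frac{d}{dt}\,\frac1nH(\sigma\mid G_t,Z^b)=-\frac{n-1}{2n}\Big(\mathcal K(\top,\top)-\mathbb E[\hat\Lambda\log\hat\Lambda]\Big).$$
In particular, $I(\sigma;G_t\mid Z^b)\le Ctn$. Disjoint pairs of labels are independent given $Z^b$, so $I(\sigma_1,\sigma_2;G_t\mid Z^b)\le Ct$. Pinsker's inequality then gives $\mathbb E[\hat\Lambda\log\hat\Lambda]=\mathcal K(b,b)+O(\sqrt t)$.

The profile of a layer is therefore uniformly within $O(\delta^{3/2}+1/n)$ of
$$\tilde\Psi(b)=H(b)+\tfrac\delta2\big(\mathcal K(b,b)-\mathcal K(\top,\top)\big).$$
The symmetric form $\mathcal K(b,b')$ is the mutual information between outputs of $\mathsf Eb$ and $b'$ on a common label. Thus
$$\mathcal K(b,b')=H(\bot)-H(\mathsf Eb)-H(b')+\langle\mathsf Eb,b'\rangle. \tag{14}$$
It follows that $\tilde\Psi$ is admissible, with response $(1-\delta)\bot+\delta\,\mathsf Eb$.

*Step 2: binomial degrees.* Apply Theorem 1 to $B$ and the $N$ layers, using $\tilde\Psi$ for each layer. The error is $O(N^{-1/2})+o(1)$. By the invariance assertion of Proposition 1, we may restrict to fixed points that treat all layers alike.

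These fixed points and their values are those of the following problem on $\mathcal W^2$, with the pairing $H(a_1*b_1)+d\,H(a_2*b_2)$:
$$\Psi(g,b)=\Psi_B(g)+d\Big(H(b)+\tfrac12\mathcal K(b,b)-\tfrac12\mathcal K(\top,\top)\Big),\qquad T(g,b)=(T_B(g),\mathsf Eb),$$
$$\Phi_N(c,e)=\mathbb E\,H(c*e^{*k}),\qquad S_N(c,e)=\big(\mathbb E\,e^{*k},\ c*\mathbb E\,e^{*k'}\big).$$
Here $k\sim\mathrm{Bin}(N,\delta)$ and $k'\sim\mathrm{Bin}(N-1,\delta)$. In both descriptions, the value at a fixed point is
$$\Psi_B(g)+d\Big(H(b)-\langle\mathsf Eb,b\rangle+\tfrac12\mathcal K(b,b)-\tfrac12\mathcal K(\top,\top)\Big).$$
By (14), this equals $\Psi_B(g)-\frac d2\mathcal K(\top-b,\top-b)$.

*Step 3: Poisson degrees.* Define $(\Phi_\infty,S_\infty)$ in the same way with $k,k'\sim\mathrm{Poi}(d)$. Then $M(\Phi_\infty)$ is the maximum in the theorem.

For some $t=O(1/N)$, both binomial mass functions are at most $(1-t)^{-1}$ times the Poisson mass function. Consequently the gradient $(1-t)S_N+t\top$ of $(1-t)\Phi_N$ dominates both $S_N$ and $S_\infty$. The proof of Lemma 5 is unchanged by positive weights in the pairing, so
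$$|M(\Phi_N)-M(\Phi_\infty)|=O(1/N),$$
uniformly in $n$. Let $n\to\infty$ and then $N\to\infty$. ∎

## References

- [B53] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- [BM19] J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields*, 2019.
- [BP22] J. Barbier and D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. *Comm. Math. Phys.*, 2022.
- [CKPZ18] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.
- [DM24] T. Dominguez and J.-C. Mourrat. Critical point representation of the mutual information in the sparse stochastic block model. Preprint, 2024.
- [DMMS18] Y. Deshpande, A. Montanari, E. Mossel and S. Sen. Contextual stochastic block models. arXiv:1807.09596.
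- [DZ23] O. Duranthon and L. Zdeborová. Optimal inference in contextual stochastic block models. arXiv:2306.07948.
- [E10] L. C. Evans. *Partial Differential Equations*, 2nd ed. AMS, 2010.
- [GHL26] S. Gong, D. Huang and Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
- [KM24] A. Kireeva and J.-C. Mourrat. Breakdown of a concavity property of mutual information for non-Gaussian channels. *Inf. Inference*, 2024.
- [KRU11] S. Kudekar, T. Richardson and R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inform. Theory*, 2011.
- [KYMP14] S. Kumar, A. Young, N. Macris and H. Pfister. Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. *IEEE Trans. Inform. Theory*, 2014.
- [LS20] C. Lu and S. Sen. Contextual stochastic block model: sharp thresholds and contiguity. arXiv:2011.09841.
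- [M08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- [M20] J.-C. Mourrat. Hamilton–Jacobi equations for finite-rank matrix inference. *Ann. Appl. Probab.*, 2020.
- [MMRU09] C. Méasson, A. Montanari, T. Richardson and R. Urbanke. The generalized area theorem and some of its consequences. *IEEE Trans. Inform. Theory*, 2009.
- [MN23] Z. Ma and S. Nandy. Community detection with contextual multilayer networks. *IEEE Trans. Inform. Theory*, 2023.
- [R17] G. Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. *Allerton Conference*, 2017.
- [tB01] S. ten Brink. Convergence behavior of iteratively decoded parallel concatenated codes. *IEEE Trans. Commun.*, 2001.
- [YJNP14] A. Yedla, Y.-Y. Jian, P. Nguyen and H. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inform. Theory*, 2014.
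- [YLS25] X. Yang, B. Lin and S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. 2025.
- [YP23] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.
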